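\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\newcommand{\cF}{\mathcal F}
\newcommand{\PX}{\mathbf P_X}

\begin{document}
\allowdisplaybreaks
\title{The Sharp Cost of Finding the Equilibrium State of a Stochastic Inverse Variational Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{ABSTRACT}
A co-coercive stochastic Inverse Variational Inequality (IVI) may have many solutions $x^*$, but all of them produce the same state $F(x^*)$. We determine the dimension-free minimax error of recovering this state, including its leading constant, for every noise level and every budget of iterations and samples. With co-coercivity constant $\mu$, initial distance $R$ and noise level $\nu>0$, root-mean-square accuracy $\epsilon$ costs $(1+o(1))R^2\nu^2/(\mu^2\epsilon^4)$ samples. Without noise, the minimax error after $T$ evaluations is exactly $R/(2\mu\sqrt T)$, so acceleration is impossible. An averaged projection method with constant batches attains these bounds. The lower bound holds for all randomized methods and comes from a map that sorts its input. Finding a control that produces the state has asymptotically the same cost, and affine maps need asymptotically one quarter of the samples.

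\section{INTRODUCTION}
Inverse variational inequalities model a regulator who chooses a control, such as a vector of tolls or taxes, and observes the response of a network \cite{hehe,heliu}. Let $X\subseteq\R^n$ be a nonempty closed convex set of admissible responses, and let $F(x)=\E[G(x,\xi)]$ be the mean response to the control $x$. The Stochastic Inverse Variational Inequality (SIVI) asks for $x^*\in\R^n$ with
\begin{align}\label{sivi}
F(x^*)\in X,\qquad \langle y-F(x^*),x^*\rangle\ge0\quad\forall y\in X.
\end{align}
Alizadeh, Parra Polanco and Jalilzadeh \cite{source} study \eqref{sivi} for co-coercive $F$. They motivate it as a variational inequality (VI) for the unavailable map $F^{-1}$. The solution of that VI is the \emph{equilibrium state} $y^*\triangleq F(x^*)$, which is the vector of flows or shipments that the regulated network will carry. Their rate, however, concerns the gap $H(x,\eta)\triangleq\frac1\eta(F(x)-\PX[F(x)-\eta x])$. We ask what it costs to find $y^*$ itself.

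The gap is by now well understood. Growing batches give $\E\|H\|^2=\mathcal O(1/T)$ after $T$ iterations \cite{source}, and merely monotone maps are treated in \cite{smith}. Without noise, Halpern's iteration attains the exactly optimal fixed-point residual, of order $1/T$ \cite{park}. With noise, a residual of size $\epsilon$ takes $\widetilde{\mathcal O}(\epsilon^{-2})$ samples \cite{chenluo,leekim,yang}, which is optimal up to logarithms \cite{foster}. Less is known about the state. The classical analysis of forward--backward splitting and of its stochastic versions controls $\sum_k\|F(x_k)-y^*\|^2$ \cite{tseng,rosasco}. This yields a state error of order $T^{-1/2}$ without noise, and of order $N^{-1/4}$ from $N$ noisy samples. The accelerated residual bounds give no better orders (Proposition \ref{prop:gap}). On the other hand, when $F$ is a gradient, the noiseless state error can be accelerated to $\mathcal O(1/T)$ \cite{beck}. We know of no earlier lower bound for the state error over co-coercive maps.

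We show that, with $T$ iterations and $N$ samples, the minimax mean squared state error is asymptotic to
\begin{align}\label{E}
\cE(T,N)\triangleq\begin{cases}\dfrac{R^2}{4\mu^2T}+\dfrac{\nu^2T}{N},&2\mu\nu T\le R\sqrt N,\\[3mm]
\dfrac{R\nu}{\mu\sqrt N},&2\mu\nu T\ge R\sqrt N,\end{cases}
\end{align}
uniformly in the noise level. The upper bound for predicting $y^*$ is the classical argument with its constants kept. Our main contribution is the matching lower bound. It uses the Bernoulli oracle of Arjevani et al.\ \cite{arjevani}, and it hides directions from randomized methods in the manner of \cite{woodworth,arjevani}. That technique usually determines a complexity only up to a constant factor. Here it loses nothing, because of a new hard map built from sorting.

Section \ref{sec:pre} sets out the model. Section \ref{sec:method} presents methods for predicting and for producing the state, followed by their analysis and the lower bound. Section \ref{sec:ex} solves the same problem for affine maps.

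\section{PRELIMINARIES}\label{sec:pre}
We first fix the notation, the assumptions and the class of methods.

{\bf Notations.} We write $\|\cdot\|$ for the Euclidean norm, $\|Z\|_{L^2}=(\E\|Z\|^2)^{1/2}$, $\PX$ for the projection onto $X$, and $t_+=\max\{t,0\}$. The vector $e_j$ is the $j$th standard basis vector. The map $\operatorname{sort}$ arranges the entries of a vector in nonincreasing order.

\begin{assumption}\label{a1}
For some $\mu>0$, $\langle F(x)-F(x'),x-x'\rangle\ge\mu\|F(x)-F(x')\|^2$ for all $x,x'\in\R^n$. For a given point $x^\circ$ and radius $R>0$, problem \eqref{sivi} has a solution with $\|x^*-x^\circ\|\le R$.
\end{assumption}

\begin{remark}
Controls need not lie in $X$, so we require co-coercivity on all of $\R^n$. It is equivalent to nonexpansiveness of $I-2\mu F$, and it makes $F$ Lipschitz with constant $1/\mu$.
\end{remark}

A \emph{method} knows $n,X,x^\circ,\mu,R,\nu$. At iteration $k$ it chooses a point $x_k\in\R^n$ and a batch size $N_k$. Both are measurable functions of the history $\cF_k$, which consists of a random seed and the earlier replies. It then receives a reply $G_k=F(x_k)+\bar w_k$. We use the noise model of \cite{source}, which covers the average of $N_k$ independent samples of variance at most $\nu^2$.

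\begin{assumption}\label{a2}
For some $\nu\ge0$ and all $k$, $\E[\bar w_k\mid\cF_k]=0$ and $\E[\|\bar w_k\|^2\mid\cF_k]\le\nu^2/N_k$.
\end{assumption}

A method has \emph{budget} $(T,N)$ if, whatever the replies, it makes at most $T$ iterations and $\sum_kN_k\le N$. Throughout, $b\triangleq N/T$ is a positive integer. A method outputs either a prediction $\hat y$ or a control $\hat x$. The corresponding minimax risks are
\begin{align*}
\cR_y(T,N)\triangleq\inf\,\sup\,\E\|\hat y-y^*\|^2,\qquad \cR_x(T,N)\triangleq\inf\,\sup\,\E\|F(\hat x)-y^*\|^2 .
\end{align*}
The infimum is over methods with budget $(T,N)$. The supremum is over all dimensions, problems and oracles that satisfy Assumptions \ref{a1} and \ref{a2}. We set
\begin{align*}
D\triangleq\frac R{2\mu},\qquad\sigma^2\triangleq\frac{\nu^2}{b},\qquad\theta\triangleq\min\Big\{1,\frac{D}{\sigma\sqrt T}\Big\},\qquad\kappa\triangleq\frac{\cE}{D^2},
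\end{align*}
where $\cE=\cE(T,N)$, and $\theta=1$ if $\sigma=0$. Thus $\kappa$ is the squared relative accuracy. One checks that
\begin{align}\label{Emin}
\cE=\frac{D^2}{\theta T}+\theta\sigma^2=\min_{0<t\le1}\Big\{\frac{D^2}{tT}+t\sigma^2\Big\},\qquad\theta T\ge\frac1\kappa,\qquad\frac\sigma{\sqrt T}\le\frac{\sqrt{\kappa\cE}}2 .
\end{align}
The last inequality restates $\cE\ge2D\sigma/\sqrt T$. We also need two standard facts.

\begin{lemma}\label{lem:std}
(a) $\PX$ and $I-\PX$ are nonexpansive, and $\langle g-\PX[g],y-\PX[g]\rangle\le0$ for all $g\in\R^n$ and $y\in X$ \cite{bc}.
(b) The map $\operatorname{sort}$ is nonexpansive. Indeed, it preserves norms, and $\langle\operatorname{sort}v,\operatorname{sort}v'\rangle\ge\langle v,v'\rangle$ by the rearrangement inequality.
\end{lemma}

\section{PROPOSED METHOD}\label{sec:method}
We begin by relating the state to the projection step and to the gap.

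\begin{proposition}\label{prop:gap}
Let Assumption \ref{a1} hold, let $x^*$ be any solution, and let $\eta>0$. For $x,g\in\R^n$, put $z=\PX[g-\eta x]$ and $x^+=x-(g-z)/\eta$. Then
\begin{align}
\langle x^+-x^*,z-F(x^*)\rangle&\le0,\label{key}\\
\mu\|F(x)-F(x^*)\|^2&\le(\eta+1/\mu)\|x-x^*\|\,\|H(x,\eta)\|.\label{gapstate}
\end{align}
In particular, all solutions have the same state $y^*$.
\end{proposition}
\begin{proof}
Since $-\eta x^+=(g-\eta x)-z$, Lemma \ref{lem:std}(a) gives $\langle x^+,z-F(x^*)\rangle\le0$. Problem \eqref{sivi} gives $\langle x^*,z-F(x^*)\rangle\ge0$, and \eqref{key} follows. Now take $g=F(x)$, and write $H=H(x,\eta)$ and $\Delta=F(x)-F(x^*)$. Then \eqref{key} reads $\langle x-x^*-H,\Delta-\eta H\rangle\le0$. Hence
$\mu\|\Delta\|^2\le\langle x-x^*,\Delta\rangle\le(\eta\|x-x^*\|+\|\Delta\|)\|H\|$,
which implies \eqref{gapstate}. Finally, $H$ vanishes at every solution.
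\end{proof}

Algorithm \ref{alg1} uses the iteration of \cite{source}, with a constant batch size and an averaged output. When $\theta=1$, its parameter is $\eta=1/(2\mu)$, the boundary value at which the gap bound of \cite{source} becomes infinite. Algorithm \ref{alg2} turns the prediction into a control by approximately solving a regularized form of $F(x)=\hat y$.

\begin{algorithm}[htbp]
\caption{Averaged inverse projected gradient method}\label{alg1}
{\bf Input}: $x_0=x^\circ$, $\eta=1/(2\mu\theta)$;\\
{\bf for $k=0,\dots,T-1$ do}\\
\mbox{\quad}obtain $G_k$ at $x_k$ with batch size $b$;\\
\mbox{\quad}$z_k=\PX[G_k-\eta x_k]$;\quad $x_{k+1}=x_k-\frac1\eta(G_k-z_k)$;\\
{\bf end for}\\
{\bf Output}: $\hat y=\PX\big[\frac1T\sum_{k=0}^{T-1}((1-\theta)G_k+\theta z_k)\big]$.
\end{algorithm}

\begin{algorithm}[htbp]
\caption{Steering to the predicted state}\label{alg2}
{\bf Input}: $\hat y$, $x'_0=x^\circ$, $\zeta=\kappa^{1/22}$, $\lambda=\zeta\sqrt\cE/R$, $\gamma=\zeta^2\mu\theta$, $M=\lceil\zeta T\rceil$;\\
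{\bf for $j=0,\dots,M-1$ do}\\
\mbox{\quad}obtain $G'_j$ at $x'_j$ with batch size $b$;\\
\mbox{\quad}$x'_{j+1}=x'_j-\gamma\,(G'_j-\hat y+\lambda(x'_j-x^\circ))$;\\
{\bf end for}\\
{\bf Output}: $\hat x=x'_J$, with $J\in\{0,\dots,M-1\}$ drawn independently and $\mathbb P(J=j)\propto(1-\gamma\lambda)^{-j}$.
\end{algorithm}

\subsection{Convergence Analysis}
Each algorithm rests on one lemma. The proofs of Lemmas \ref{lem:step}--\ref{lem:risk} are in the appendix.

\begin{lemma}\label{lem:step}
Under Assumptions \ref{a1} and \ref{a2}, the iterates of Algorithm \ref{alg1} satisfy
\begin{align*}
\E\big[(1-\theta)\|F(x_k)-y^*\|^2+\theta\|z_k-y^*\|^2\big]\le\frac{\E\|x_k-x^*\|^2-\E\|x_{k+1}-x^*\|^2}{4\mu^2\theta}+\theta\sigma^2 .
\end{align*}
\end{lemma}

\begin{lemma}\label{lem:steer}
Let Assumptions \ref{a1} and \ref{a2} hold, and let $\bar x$ be the unique solution of $F(\bar x)+\lambda(\bar x-x^\circ)=\hat y$. Then
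\begin{align}\label{res}
\max\{\|F(\bar x)-y^*\|,\ \lambda\|\bar x-x^*\|\}\le\|\hat y-y^*\|+\lambda R .
\end{align}
If $\gamma\le\mu/2$ and $\gamma\lambda\le1/4$, the output of Algorithm \ref{alg2} satisfies
\begin{align}\label{steer}
\E\|F(\hat x)-F(\bar x)\|^2\le\frac{2\,\E\|\bar x-x^\circ\|^2}{\mu\lambda(\gamma M)^2}+\frac{\gamma\sigma^2}\mu .
\end{align}
\end{lemma}

\begin{theorem}[Predicting the state]\label{th:pred}
Under Assumptions \ref{a1} and \ref{a2}, Algorithm \ref{alg1} satisfies
$\|\hat y-y^*\|_{L^2}\le\big(1+\tfrac{1-\theta}2\sqrt\kappa\big)\sqrt\cE$.
\end{theorem}
\begin{proof}
Let $\tilde y=\frac1T\sum_k((1-\theta)F(x_k)+\theta z_k)$. Averaging Lemma \ref{lem:step} over $k$ and using Jensen's inequality gives $\E\|\tilde y-y^*\|^2\le D^2/(\theta T)+\theta\sigma^2=\cE$. The point projected in the output step equals $\tilde y+\frac{1-\theta}T\sum_k\bar w_k$. The errors $\bar w_k$ are orthogonal in $L^2$, so the second term has $L^2$ norm at most $(1-\theta)\sigma/\sqrt T$. Since $y^*\in X$, projecting does not increase the error. The claim follows from \eqref{Emin}.
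\end{proof}

\begin{theorem}[Producing the state]\label{th:ctrl}
Let Assumptions \ref{a1} and \ref{a2} hold and $\zeta=\kappa^{1/22}\le1/2$. Algorithm \ref{alg1}, followed by the $\lceil\zeta T\rceil$ iterations of Algorithm \ref{alg2}, satisfies $\|F(\hat x)-y^*\|_{L^2}\le(1+14\zeta)\sqrt\cE$.
\end{theorem}
\begin{proof}
We have $\mu\lambda=\zeta\sqrt\kappa/2$, so the conditions of Lemma \ref{lem:steer} hold. Theorem \ref{th:pred} and \eqref{res} give
\begin{align*}
\|F(\bar x)-y^*\|_{L^2}\le(1+\tfrac32\zeta)\sqrt\cE,\qquad\|\bar x-x^\circ\|_{L^2}\le2R+\tfrac{3R}{2\zeta}\le\tfrac{3R}\zeta .
\end{align*}
By \eqref{Emin}, $\gamma M\ge\zeta^3\mu/\kappa$ and $\gamma\sigma^2/\mu\le\zeta^2\cE$. The right-hand side of \eqref{steer} is therefore at most $144\,\cE\kappa^{1/2}\zeta^{-9}+\zeta^2\cE=145\zeta^2\cE$. Since $\frac32+\sqrt{145}<14$, the triangle inequality completes the proof.
\end{proof}

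\subsection{Lower Bound}
Replacing $F(x)$ by $F(2\mu x)$ leaves the state and the noise unchanged, and it replaces $(\mu,R)$ by $(1/2,D)$. In constructing hard problems we may therefore take $\mu=1/2$ and $R=D$. Co-coercivity then means that $I-F$ is nonexpansive.

Fix an integer $K\ge1$ and numbers $0<\delta\le\rho$ with $K\rho^2\le D^2$. Put $u\triangleq\sqrt{2\rho\delta-\delta^2}$. For $v\in\R^K_+$ define
\begin{align}\label{sortmap}
S(v)\triangleq\operatorname{sort}\big(v_1,\dots,v_{K-1},\ \delta+(1-\delta/\rho)v_K\big),\qquad\ell(v)\triangleq\max\{i:v_i>0\},
\end{align}
with $\ell(0)=0$. The map $S$ fixes $(\rho,\dots,\rho)$, and it sends $(\rho,\dots,\rho,0,0,\dots,0)$ to $(\rho,\dots,\rho,\delta,0,\dots,0)$. A method must therefore cross $K$ links of length $\rho$, and each new link shows itself only through a signal of size at most $\delta$. The only contraction that we build in is the factor $1-\delta/\rho$ on $v_K$. We spend this slack on a coordinate of the state that depends on $v_K$ alone. A shift would correspond to $\delta=\rho$. Sorting permits $\delta\ll\rho$, which the sharp constant requires when the noise is large.

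To hide the chain, take $d>K$, $n=d+1$ and $0<\tau<\delta/K$. Choose distinct indices $j_1,\dots,j_K\in\{1,\dots,d\}$ and a sign $s\in\{-1,1\}$. Let $\mathbb B$ be the closed ball of radius $D$ about $x^\circ=0$, and let $X=\R^n_+$. Define
\begin{align}\label{hard}
v_i(x)\triangleq\big((\mathbf P_{\mathbb B}[x])_{j_i}-\tau\big)_+,\qquad
F(x)\triangleq x-\sum_{i=1}^KS_i(v(x))\,e_{j_i}+u\Big(1+\frac{s\,v_K(x)}\rho\Big)e_n .
\end{align}
Consider a query $(x_k,N_k)$, and write $v=v(x_k)$ and $\ell=\ell(v)$. If $\ell=K$, the oracle replies $F(x_k)$. Otherwise it replies
\begin{align}\label{oracle}
G_k=F(x_k)+\Big(1-\frac{\xi_k}{p(N_k)}\Big)S_{\ell+1}(v)\,e_{j_{\ell+1}},\qquad p(r)\triangleq\frac{r\delta^2}{r\delta^2+\nu^2},
\end{align}
where $\xi_k$ is a fresh Bernoulli variable with mean $p(N_k)$.

\begin{lemma}\label{lem:inst}
This problem satisfies Assumptions \ref{a1} and \ref{a2} with $\mu=1/2$ and $R=D$. Its state is $y^*=(u+su_\tau)e_n$, where $u_\tau=u(1-K\tau/\delta)$. Whenever $\ell<K$, the reply is
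\begin{align}\label{reply}
G_k=x_k+ue_n-\sum_{i\le\ell}S_i(v)\,e_{j_i}-\frac{\xi_k}{p(N_k)}S_{\ell+1}(v)\,e_{j_{\ell+1}} .
\end{align}
\end{lemma}

\begin{lemma}\label{lem:risk}
Let $K\ge1$, $0<\delta\le\rho$ and $K\rho^2\le D^2$.
\begin{itemize}
\item[(a)] If $T\delta^2/(\delta^2+\sigma^2)\le m<K$, then $\min\{\cR_x,\cR_y\}\ge(2\rho\delta-\delta^2)\big(1-m/(K-m)^2\big)$.
\item[(b)] If $K\ge T$, then $\cR_y\ge2\rho\delta-\delta^2$.
\end{itemize}
\end{lemma}

\begin{theorem}[Lower bound]\label{th:low}
For every budget $(T,N)$ and every $\nu\ge0$,
\begin{align*}
\min\{\cR_x,\cR_y\}\ge(1-4\kappa^{1/4})\,\cE\qquad\text{and}\qquad\cR_y\ge\frac{R^2}{4\mu^2T}.
\end{align*}
Both bounds hold even if $X$ is required to be the nonnegative orthant.
\end{theorem}
\begin{proof}
The second bound is Lemma \ref{lem:risk}(b) with $K=T$ and $\delta=\rho=D/\sqrt T$.

For the first, let $t=\kappa^{1/4}$. We may assume $t<1/4$. Put $a=(\cE-2\sigma^2)_+$. If $\sigma^2T\le D^2$, then $\cE=D^2/T+\sigma^2$ and $a=D^2/T-\sigma^2$. Otherwise $\cE=2D\sigma/\sqrt T$ and $a=0$. In both cases
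\begin{align}\label{ident}
T(\cE+a)^2=4D^2(a+\sigma^2).
\end{align}
Define
\begin{align*}
\delta_0^2=\max\{a,t\cE\},\qquad\rho_0=\frac{\cE+a}{2\delta_0},\qquad m=\frac{D^2}{\rho_0^2}.
\end{align*}
Since $a\le\cE$ and $t<1/2$, we have $\delta_0\le\rho_0$. Moreover,
\begin{align*}
2\rho_0\delta_0-\delta_0^2=\cE+a-\delta_0^2\ge(1-t)\cE,\qquad m=\frac{4D^2\delta_0^2}{(\cE+a)^2}\ge\frac t\kappa=t^{-3}.
\end{align*}
By \eqref{ident}, $m=T\delta_0^2/(a+\sigma^2)\ge T\delta_0^2/(\delta_0^2+\sigma^2)$.

Now take $K=\lceil m+m^{2/3}\rceil$ and $(\rho,\delta)=\sqrt{m/K}\,(\rho_0,\delta_0)$. Then $K\rho^2=D^2$ and $\delta\le\delta_0$, so Lemma \ref{lem:risk}(a) applies. We have $K/m\le1+2t$ and $m/(K-m)^2\le m^{-1/3}\le t$. Both risks are therefore at least $(1-t)^2\cE/(1+2t)\ge(1-4t)\cE$.
\end{proof}

The upper and lower bounds together give our main result.

\begin{theorem}[Minimax risk and sample complexity]\label{th:main}
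\mbox{}
\begin{itemize}
\item[(i)] If $\nu=0$, then $\cR_y(T,N)=R^2/(4\mu^2T)$ for every $T\ge1$.
\item[(ii)] As $\kappa\to0$, both $\cR_y/\cE$ and $\cR_x/\cE$ tend to $1$, uniformly in $T,N,\mu,R,\nu$.
\item[(iii)] For either risk, let $N^*(\epsilon)$ be the least $N$ with $\cR(N,N)\le\epsilon^2$. As $\mu\epsilon/R\to0$, uniformly in $\nu\ge0$,
\begin{align*}
N^*(\epsilon)=(1+o(1))\cdot\begin{cases}\dfrac{R^2\nu^2}{\mu^2\epsilon^4},&\epsilon^2\le2\nu^2,\\[3mm]\dfrac{R^2}{4\mu^2(\epsilon^2-\nu^2)},&\epsilon^2\ge2\nu^2.\end{cases}
\end{align*}
\end{itemize}
\end{theorem}
\begin{proof}
Part (i), and part (ii) for $\cR_y$, follow from Theorems \ref{th:pred} and \ref{th:low}.

For $\cR_x$, fix $c\in(0,1/2)$ and apply Theorem \ref{th:ctrl} with $T'=\lceil(1-c)T\rceil$ and the same $b$. By \eqref{Emin}, $\cE(T',bT')\le\cE/(1-c)$ and $T\ge1/\kappa$. Hence the two algorithms together fit within the budget once $\kappa$ is below a threshold that depends only on $c$. This gives $\limsup\cR_x/\cE\le1/(1-c)$. Let $c\to0$ and use Theorem \ref{th:low}.

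For (iii), put $\varphi(r)=\max_{0<t\le1}t(r-t\nu^2)$. It equals $r^2/(4\nu^2)$ for $r\le2\nu^2$ and $r-\nu^2$ for $r\ge2\nu^2$. By \eqref{Emin}, $\cE(N,N)\le r$ if and only if $N\ge D^2/\varphi(r)$. Since $1\le r\varphi'(r)/\varphi(r)\le2$, a factor $1+o(1)$ in $r$ changes this threshold by a factor $1+o(1)$, uniformly in $\nu$. The risks are nonincreasing in $N$, so (ii) gives $N^*(\epsilon)=(1+o(1))D^2/\varphi(\epsilon^2)$.
\end{proof}

\begin{remark}
Fix $\nu>0$ and let $\epsilon\to0$. The optimal number of samples is reached with $T\sim R^2/(2\mu^2\epsilon^2)$ iterations and batches of size $b\sim2\nu^2/\epsilon^2$. This is twice the noiseless number of iterations. Using only $\alpha\in(1,2]$ times the noiseless number multiplies the required samples by $\alpha^2/(4(\alpha-1))$. By the second bound of Theorem \ref{th:low}, any schedule with $N_k\ge(k+1)^2$, such as that of \cite{source}, needs $\Omega(\epsilon^{-6})$ samples to predict the state, whatever its output.
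\end{remark}

\begin{remark}
When every $N_k=1$, the oracle \eqref{oracle} has the form $G(x,\xi)$ with i.i.d.\ $\xi$. Thus part (iii), and the second branch of \eqref{E}, also hold in the usual model where the method sees individual i.i.d.\ samples. For $b>1$, the lower bound on the first branch uses the fact that Assumption \ref{a2} constrains only two moments of a batch. We do not claim that its term $\nu^2T/N$ is sharp for averages of independent samples.
\end{remark}

\section{EXAMPLE: AFFINE MAPS}\label{sec:ex}
The first test problem of \cite{source} is an affine map with additive Gaussian noise. For such problems the exponent is unchanged, but the risk is halved. Hence no affine construction can prove Theorem \ref{th:low}.

We use Pinsker's theorem \cite[Theorem 7.28]{wasserman} in the following form. Suppose one observes $Y\sim\mathcal N(\omega,r^2I_d/d)$ and knows that $\|\omega\|\le r$. Then the minimax squared-error risk for $\omega$ has lower limit $r^2/2$ as $d\to\infty$.

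\begin{theorem}[Affine maps]\label{th:aff}
Fix $\mu,R,\nu>0$ and restrict the supremum in $\cR_y(N,N)$ to affine $F$. As $N\to\infty$, the resulting risk is $(1+o(1))R\nu/(2\mu\sqrt N)$. The lower bound holds with additive Gaussian noise.
\end{theorem}
\begin{proof}
Take $\mu=1/2$ and $R=D$. Put $r=\nu/\sqrt N$ and $\lambda=r/D$, with $N$ so large that $\lambda<1$. We must show that the risk is $(1+o(1))Dr$.

\emph{Lower bound.} Let $h=\sqrt{2\lambda-\lambda^2}$, $X=\{0\}\times\R^d$ and $x^\circ=0$. For $\|\omega\|\le r$, define
\begin{align*}
F(x',x'')=(\lambda x'-\omega,\ x''+hx'),\qquad(x',x'')\in\R^d\times\R^d .
\end{align*}
Since $(1-\lambda)^2+h^2=1$, the map $I-F$ is nonexpansive. The point $(\omega/\lambda,0)$ is a solution of norm at most $D$, and the state is $(0,h\omega/\lambda)$. Add $\mathcal N(0,\nu^2I_d/d)$ noise to the first block of each sample. Whatever the queries, the samples amount to $N$ independent observations of $\omega$. Their mean is sufficient and has law $\mathcal N(\omega,r^2I_d/d)$. By Pinsker's theorem, the risk is at least $(h/\lambda)^2r^2/2=(1-\lambda/2)Dr$.

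\emph{Upper bound.} Let $M=\lceil N^{3/4}\rceil$, and spend $N'=N-M-1$ samples at $x^\circ$. Their mean is $\hat F(x^\circ)$, where $\hat F=F+w$, $\E w=0$ and $\E\|w\|^2\le\nu^2/N'$. Let $G$ be one further sample, taken at $x^\circ+N^2(x-x^\circ)$. Since $F$ is affine, $\hat F(x^\circ)+(G-\hat F(x^\circ))/N^2$ equals $\hat F(x)$ up to an $L^2$ error of at most $2\nu/N^2$.

Consider the step of Proposition \ref{prop:gap} with $g=\hat F(x)+\lambda(x-x^\circ)$ and $\eta=1+\lambda$:
\begin{align*}
x^+=\tfrac1{1+\lambda}(\PX-I)\big[\hat F(x)-x-\lambda x^\circ\big].
\end{align*}
It is a contraction with factor $1/(1+\lambda)$. Let $\bar x$ be its fixed point, at which $z=g$. By \eqref{key} and co-coercivity,
\begin{align*}
\tfrac12\|F(\bar x)-y^*\|^2+\lambda\|\bar x-x^*\|^2\le\|\bar x-x^*\|\,\|w+\lambda(x^*-x^\circ)\| .
\end{align*}
Consequently $\|\bar x-x^\circ\|_{L^2}=\mathcal O(D)$ and
\begin{align*}
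\E\|F(\bar x)-y^*\|^2\le\frac{\E\|w+\lambda(x^*-x^\circ)\|^2}{2\lambda}\le\frac{\nu^2/N'+\lambda^2D^2}{2\lambda}=(1+o(1))Dr .
\end{align*}
Take $M$ steps from $x^\circ$ using the approximate evaluations above. The resulting point lies within $\mathcal O(D(1+\lambda)^{-M}+M\nu/N^2)=o(N^{-1/2})$ of $\bar x$ in $L^2$. Output one last approximate evaluation of $\hat F$ at this point. It differs from $F(\bar x)$ by $\mathcal O(N^{-1/2})$ in $L^2$, which is negligible next to $\sqrt{Dr}$.
\end{proof}

\begin{remark}
The sharp constants are dimension-free, and the hard problems have dimension growing with the budget. The order $N^{-1/2}$ of the risk already appears for $n=2$: take $d=1$ and $\omega=\pm r$ above, and note that the two resulting Gaussian laws cannot be told apart with error probability below $0.15$. For nonlinear maps with additive Gaussian noise, our results place the constant in front of $R\nu/(\mu\sqrt N)$ between $1/2$ and $1$. We leave its value open.
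\end{remark}

\appendix
\section{APPENDICES}

{\bf Proof of Lemma \ref{lem:step}.} Write $\alpha=1/\eta=2\mu\theta$. The update can be rearranged as
\begin{align*}
(x_{k+1}-x^*)-\alpha(z_k-y^*)=(x_k-x^*)-\alpha(G_k-y^*).
\end{align*}
By \eqref{key}, the squared norm of the left-hand side is at least $\|x_{k+1}-x^*\|^2+\alpha^2\|z_k-y^*\|^2$. By Assumptions \ref{a1} and \ref{a2}, the conditional mean of the squared norm of the right-hand side is at most
\begin{align*}
\|x_k-x^*\|^2-\alpha(2\mu-\alpha)\|F(x_k)-y^*\|^2+\alpha^2\sigma^2 .
\end{align*}
Take expectations and divide by $2\mu\alpha=4\mu^2\theta$.\hfill$\square$

\medskip
{\bf Proof of Lemma \ref{lem:steer}.} The point $\bar x$ exists and is unique because $F+\lambda I$ is strongly monotone and Lipschitz. It satisfies
\begin{align*}
(F(\bar x)-y^*)+\lambda(\bar x-x^*)=(\hat y-y^*)+\lambda(x^\circ-x^*).
\end{align*}
The two vectors on the left have nonnegative inner product, so neither is longer than their sum. This proves \eqref{res}.

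Put $q=1-\gamma\lambda$ and $\Delta_j=F(x'_j)-F(\bar x)$. Then
\begin{align*}
x'_{j+1}-\bar x=q(x'_j-\bar x)-\gamma\Delta_j-\gamma(G'_j-F(x'_j)).
\end{align*}
The point $\bar x$ is determined before Algorithm \ref{alg2} starts. Since $q^2\le q$ and $2q\mu-\gamma\ge\mu$, Assumptions \ref{a1} and \ref{a2} give
\begin{align*}
\E\|x'_{j+1}-\bar x\|^2\le q\,\E\|x'_j-\bar x\|^2-\gamma\mu\,\E\|\Delta_j\|^2+\gamma^2\sigma^2 .
\end{align*}
Multiply by $q^{-j-1}$ and sum over $j<M$. With $W=\sum_{j=1}^Mq^{-j}$, we obtain
\begin{align*}
\gamma\mu W\,\E\|\Delta_J\|^2\le\E\|x^\circ-\bar x\|^2+\gamma^2\sigma^2W .
\end{align*}
Finally, $q^{-j}\ge j\gamma\lambda$ implies $W\ge\gamma\lambda M^2/2$, and \eqref{steer} follows.\hfill$\square$

\medskip
{\bf Proof of Lemma \ref{lem:inst}.} \emph{Co-coercivity.} The map $x\mapsto v(x)$ is nonexpansive. Write $v=v(x)$ and $v'=v(x')$. By Lemma \ref{lem:std}(b) and the identity $(1-\delta/\rho)^2+u^2/\rho^2=1$,
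\begin{align*}
\|(I-F)(x)-(I-F)(x')\|^2=\|S(v)-S(v')\|^2+\frac{u^2}{\rho^2}(v_K-v'_K)^2\le\|v-v'\|^2\le\|x-x'\|^2 .
\end{align*}

\emph{The solution.} Put $c=\rho(1-K\tau/\delta)>0$. Then
\begin{align*}
\delta+(1-\delta/\rho)c=c+K\tau\le\rho .
\end{align*}
Let $x^*_{j_i}=c+(K-i+1)\tau$ for $1\le i\le K$, and let all other coordinates of $x^*$ be zero. We have $\|x^*\|^2\le K\rho^2\le D^2$, so $v_i(x^*)=c+(K-i)\tau$. The list to be sorted in \eqref{sortmap} is
\begin{align*}
(c+(K-1)\tau,\ \dots,\ c+\tau,\ c+K\tau).
\end{align*}
Hence $S_i(v(x^*))=x^*_{j_i}$ for every $i$, and $F(x^*)=(u+su_\tau)e_n\in X$. Since $x^*\ge0$ and $x^*_n=0$, every $y\in X$ satisfies $\langle y-F(x^*),x^*\rangle=\langle y,x^*\rangle\ge0$.

\emph{The oracle.} Suppose $\ell=\ell(v)<K$. Then $v_K=0$, and the list to be sorted is $(v_1,\dots,v_{K-1},\delta)$. It has at most $\ell+1$ nonzero entries, and at most $\ell$ entries larger than $\delta$. Thus $S_i(v)=0$ for $i>\ell+1$, and $0\le S_{\ell+1}(v)\le\delta$. The first fact gives \eqref{reply}. The noise in \eqref{oracle} has mean zero, and by the second fact its second moment is at most $\delta^2(1-p(N_k))/p(N_k)=\nu^2/N_k$.\hfill$\square$

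\medskip
{\bf Proof of Lemma \ref{lem:risk}.} Fix a method. Draw $(j_1,\dots,j_K)$ uniformly among tuples of distinct indices, and draw $s$ uniformly and independently. Generate $\xi_k=\mathbf 1\{U_k\le p(N_k)\}$ from independent uniform variables $U_k$. If the method stops early, pad its run with empty iterations that have $x_k=0$, $N_k=0$ and $\xi_k=0$, and set $p(0)=0$. If the method outputs a control, write $x_T=\hat x$.

\emph{A simulated run.} Run the method, with the same seed and the same $U_k$, against a modified oracle. Let $C_k=\sum_{i<k}\xi_i$. At iteration $k$, this oracle sets $v_i(x_k)$ to zero for all $i>\min\{C_k,K-1\}$ and applies \eqref{reply} to the truncated vector. Below, $x_k$, $N_k$ and $C_k$ refer to this run.

Its $k$th reply depends on the instance only through the indices $j_i$ with $i\le\min\{C_{k+1},K\}$. In particular, the run does not depend on $s$. Let $\mathcal G_k$ be generated by the seed, by $U_0,\dots,U_{k-1}$, and by the indices $j_i$ with $i\le\min\{C_k,K\}$. Then $x_k$ and $N_k$ are $\mathcal G_k$-measurable. Whether one more index is revealed at iteration $k$ is decided by $\mathcal G_k$ and $U_k$ alone. By induction, given $\mathcal G_k$, the unrevealed indices form a uniform tuple of distinct unused values.

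\emph{Guessing is unlikely.} Say that a guess occurs at time $k$ if $v_i(x_k)>0$ for some $i>C_k$. The vector $\mathbf P_{\mathbb B}[x_k]$ has at most $D^2/\tau^2$ coordinates larger than $\tau$. A union bound shows that the probability of any guess at times $0,\dots,T$ is at most
\begin{align*}
\pi_d\triangleq\frac{(T+1)KD^2}{\tau^2(d-K)} .
\end{align*}

\emph{The sign stays hidden.} Let $A$ be the event that no guess occurs and that $C_{T-1}<K$, for a prediction, or $C_T<K$, for a control. On $A$ the truncation never changes $v(x_k)$, so the real and simulated runs coincide. For a control we also have $v_K(\hat x)=0$ on $A$, so the last coordinate of $F(\hat x)$ is $\hat x_n+u$. In either case, the last coordinate of the error on $A$ is $Z-su_\tau$, where the pair $(Z,\mathbf 1_A)$ is independent of $s$. Averaging over $s$ shows that the mean squared error, averaged over instances, is at least $u_\tau^2\,\mathbb P(A)$. Some instance attains at least this average.

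\emph{Counting successes.} In case (b), $C_{T-1}\le T-1<K$, so $\mathbb P(A)\ge1-\pi_d$. In case (a), the function $p$ is concave and nondecreasing, so on every run
\begin{align*}
\sum_{k<T}p(N_k)\le Tp(b)=\frac{T\delta^2}{\delta^2+\sigma^2}\le m .
\end{align*}
The sum $\sum_{k<T}(\xi_k-p(N_k))$ of martingale differences therefore has variance at most $m$. Chebyshev's inequality gives $\mathbb P(C_T\ge K)\le m/(K-m)^2$, and hence $\mathbb P(A)\ge1-m/(K-m)^2-\pi_d$.

In both cases, let $d\to\infty$ and then $\tau\to0$. Then $\pi_d\to0$ and $u_\tau^2\to2\rho\delta-\delta^2$, which proves the lemma.\hfill$\square$

\end{document}
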